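# Non perturbative corrections in the Potts glass: one colour at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Potts glass with $p$ equally populated colours is studied above its critical temperature. Samples whose log-partition function exceeds the annealed value by an extensive amount give an exponentially small contribution to the mean free energy. The exponent of this contribution is determined rigorously to leading order as $p\to\infty$, uniformly in $T>T_c$, the thermodynamic limit being taken first. The colour-symmetric one-block replica ansatz gives the right exponent only up to $T/T_c-1\sim1/(2\sqrt p\,\ln p)$. At higher temperatures it is cheaper to freeze a single colour, and at fixed $T/T_c>1$ the symmetric exponent is too large by a factor asymptotic to $p$.

## 1 Introduction

In a spin glass with a discontinuous transition, the glassy phase leaves a trace above $T_c$ in the form of exponentially small finite-size corrections. Derrida computed them for the Random Energy Model (R.E.M.) [2]. Campellone [1] recovered them from a metastable saddle point with one block of replicas, and carried this ansatz over to the $p$-spin and Potts models. Related calculations below $T_c$ are in [3].

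For the Potts glass the ansatz treats all colours alike. This is natural, since the large-$p$ thermodynamics is that of a R.E.M. with $p^N$ levels [1, 4]. It is shown here that the resulting exponent holds only in a narrow window above $T_c$. For the model with equally populated colours and large $p$, both the width of the window and the exponent outside it are found.

The rigorous work on the Potts glass concerns typical samples: the free energy [5], colour symmetry [6] and the high temperature fluctuations [7]. For Ising spins, Talagrand [8] computed the positive moments of the partition function, and [9, 10] treat the upper deviations governed by moments of order less than one. The deviations studied here correspond to blocks of size greater than one, and their limiting rate function is not convex. To my knowledge they have not been determined for the Potts glass. Overlap matrices in which only some colours are frozen are familiar from second moment calculations for colouring and clustering [11].

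Section 2 recalls the one-block prediction and Section 3 states the results. Section 4 constructs the rare samples. Sections 5 and 6 bound the contribution of an arbitrary block, and Section 7 completes the proofs.

## 2 The Random Energy Model

Consider $e^{NS}$ independent Gaussian levels of variance $NJ^2/2$. In [1] a block of $m$ replicas has relative weight
$$\exp N\Big[(1-m)S+\tfrac14\beta^2J^2m(m-1)\Big].$$
The minimum over $m$ reproduces Derrida's correction $e^{-NA}$, with
$$A=\frac{(S-\beta^2J^2/4)^2}{\beta^2J^2}.\tag{1}$$
The Potts glass corresponds to $J^2=p-1$ and $S\simeq\ln p$. In terms of $\beta_c^2=4S/J^2$, the symmetric block therefore predicts
$$A_{\rm sym}=\frac{(p-1)(\beta_c^2-\beta^2)^2}{16\beta^2}.\tag{2}$$

The last Potts formula of [1], as printed, repeats the $p$-spin formula, including the leading term $N[\ln2+1/4T^2]$, and so lacks the factor $p-1$. Equation (2) is what the calculation described there gives. By coincidence, the printed exponent will turn out to be right to leading order at fixed $T/T_c>1$.

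At finite $p$ typical samples also produce finite-size corrections, so the non perturbative part needs a definition. With $W=Z/\mathbb EZ$ one has
$$\ln\mathbb EZ-\mathbb E\ln Z=\mathbb E\,[W-1-\ln W].$$
The integrand is non-negative. The samples with $W\ge e^{Nf}$, $f>0$, contribute $(1+o(1))\,\mathbb E[W;W\ge e^{Nf}]$. This is the quantity that will be computed.

## 3 The Potts Model

Let $p\ge5$ and let $N$ be a multiple of $p$. Put $u=\mathbf 1/p\in\mathbb R^p$. A *profile* is a sequence $x=(x_1,\dots,x_N)$ of probability vectors in $\mathbb R^p$ with average $u$. The configuration space $\Sigma$ consists of the profiles made of basis vectors. Thus each colour occupies $N/p$ sites, which removes the ferromagnetic order parameters neglected in [1].

With $y_i=x_i-u$ and independent standard Gaussians $g_{ij}$, set
$$v(x)_{ij}=\frac{p}{\sqrt{2N}}\,y_i\cdot y_j,\qquad H(x)=g\cdot v(x),\qquad Z=\sum_{\sigma\in\Sigma}e^{\beta H(\sigma)}.$$
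On $\Sigma$, $H$ equals $\sum_{i<j}J_{ij}(p\delta_{\sigma_i\sigma_j}-1)$ with couplings of variance $1/N$, plus a $\sigma$-independent Gaussian of bounded variance. In the Frobenius norm,
$$v(x)\cdot v(x')=\frac N2\|R(x,x')\|^2,\qquad R(x,x')=\frac pN\sum_iy_i\,y_i'^{\,T}.$$
For $\sigma\in\Sigma$, $R(\sigma,\sigma)$ is the projection $\Pi=I-\mathbf{11}^T/p$.

Write $W=W_\beta=Z/\mathbb EZ$. Gaussian integration by parts shows that $\mathbb E\ln W_\beta$ is non-increasing in $\beta$. The critical point is
$$\beta_c=1/T_c=\sup\{\beta:\ \mathbb E\ln W_\beta=o(N)\},$$
and this exact value is used in (2) from now on. For $f>0$ define
$$A^-(\beta,f)=\liminf_{N\to\infty}-\frac1N\ln\mathbb E[W;W\ge e^{Nf}],$$
$$A^+(\beta,f)=\limsup_{N\to\infty}-\frac1N\ln\mathbb P(W\ge e^{Nf})-f .$$
Clearly $A^-\le A^+$. Both $A^-$ and $A^++f$ are monotone in $f$, so the limits $A^\pm(\beta)$ as $f\downarrow0$ exist. Finally put
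$$\ell=\ln p,\qquad L=\frac\ell p,\qquad S_k=\ln p-\Big(1-\frac kp\Big)\ln(p-k),\qquad A_{\rm one}=\frac{(S_1-\beta^2/4)^2}{\beta^2}.$$
Here $NS_k$ is the entropy lost by fixing the positions of $k$ colours, and $A_{\rm one}$ is (1) with $S=S_1$ and $J=1$.

**Theorem 1.** *As $p\to\infty$, uniformly in $0<\beta<\beta_c$,*
$$A^\pm(\beta)=(1+o(1))\min\{A_{\rm sym},A_{\rm one}\}.$$

The proof also gives, for large $p$,
$$\frac4p\big(\ell-O(p^{-1/20})\big)\le\beta_c^2\le\frac{4\ell}{p-1},\tag{3}$$
whose leading order is the known one [4]. Since $S_1=(\ell+1)/p+O(p^{-2})$, one has $4S_1-\beta_c^2\sim4/p$. The ratio
$$\frac{A_{\rm sym}}{A_{\rm one}}=(p-1)\Big(\frac{\beta_c^2-\beta^2}{4S_1-\beta^2}\Big)^2$$
therefore increases with $T$. It is asymptotic to $p$ at fixed $T/T_c>1$, and it equals one at a temperature $T_*$ with
$$\frac{T_*}{T_c}-1\sim\frac1{2\sqrt p\,\ln p}.\tag{4}$$

Larger deviations involve more colours.

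**Theorem 2.** *Fix $b\in(0,1)$ and $\phi>0$, and let $\beta^2=b\beta_c^2$. Then*
$$\lim_{p\to\infty}\frac{A^\pm(\beta,\phi L)}{L}=\min_{k=1,2,\dots}\frac{(\phi+k(1-b))^2}{4kb}.$$

The limit has a kink at each $\phi=(1-b)\sqrt{k(k+1)}$, where the optimal number of frozen colours increases by one.

## 4 The One-Colour Point

The function $W_\gamma(g)$ is the density, with respect to $\mathbb P$, of the *planted* law $\mathbb P_\gamma$ of $g+\gamma v(\sigma^*)$, where $\sigma^*$ is uniform in $\Sigma$. The relative entropy per site is $\varphi_N(\gamma)=N^{-1}\mathbb E_\gamma\ln W_\gamma\ge0$.

By permutation symmetry, the law of $W_\beta$ under $\mathbb P_\gamma$ is unchanged if $\sigma^*$ is fixed. Since $\ln W_\beta$ is $O(\sqrt N)$-Lipschitz in $g$, Gaussian concentration applies under all these laws. The first lemma is a standard fact about planting; compare [12].

**Lemma 1.** *$\mathbb E\ln W_\gamma=o(N)$ if and only if $\varphi_N(\gamma)\to0$.*

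*Proof.* Suppose $\varphi_N\ge2\varepsilon$ along a subsequence. Then
$$\mathbb E[W_\gamma;W_\gamma\le e^{\varepsilon N}]=\mathbb P_\gamma(W_\gamma\le e^{\varepsilon N})\le e^{-cN},$$
while $\mathbb P(W_\gamma>e^{\varepsilon N})\le e^{-\varepsilon N}$. Hence $W_\gamma\le e^{-cN/2}$ with probability tending to one, and $\mathbb E\ln W_\gamma$ is not $o(N)$.

Conversely, suppose $\mathbb E\ln W_\gamma\le-2\varepsilon N$ along a subsequence. The event $W_\gamma\ge e^{-\varepsilon N}$ has $\mathbb P$-probability at most $e^{-cN}$ and $\mathbb P_\gamma$-probability at least $1-e^{-\varepsilon N}$. This forces $\varphi_N\ge c-o(1)$. ∎

**Lemma 2.** *Let $\beta<\beta_c$ and $f>0$. For each $N$ fix $\sigma^*$ and a vector $\Delta$ with $|\Delta|^2\le2\alpha N$. If*
$$\liminf N^{-1}\,\mathbb E\ln W_\beta\big(g+\beta v(\sigma^*)+\Delta\big)>f,$$
*then $A^+(\beta,f)\le\alpha$.*

*Proof.* Without $\Delta$ the expectation is $o(N)$, by Lemma 1. For small $\varepsilon$ and large $N$, some shift $\lambda\Delta$ with $0\le\lambda\le1$ therefore makes it equal to $N(f+\varepsilon)$. After this shift, the event $\mathcal E=\{f\le N^{-1}\ln W_\beta\le f+2\varepsilon\}$ has probability tending to one. The Gaussian change of measure formula gives $\mathbb P_\beta(\mathcal E)\ge e^{-\alpha N-o(N)}$. Finally $\mathbb P(\mathcal E)\ge e^{-N(f+2\varepsilon)}\mathbb P_\beta(\mathcal E)$, and $\varepsilon$ is arbitrary. ∎

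**Proposition 3.** *For every $p\ge5$, $\beta<\beta_c$, $f>0$ and $1\le k\le p-1$, one has $S_k\ge k\beta^2/4$ and*
$$A^+(\beta,f)\le\frac{(f+S_k-k\beta^2/4)^2}{k\beta^2}.$$

*Proof.* Let $\Sigma'$ be the set of configurations in which colours $1,\dots,k$ occupy the same sites as in $\sigma^*$, and let $x^*$ be its barycentre. Then $|\Sigma'|/|\Sigma|=e^{-NS_k+o(N)}$. For $\sigma\in\Sigma'$,
$$R(x^*,\sigma)=R(x^*,x^*)=\Big(I_k\oplus\frac{\mathbf{11}^T}{p-k}\Big)-\frac{\mathbf{11}^T}p ,$$
which is a projection of rank $k$. Hence $v(x^*)\cdot v(\sigma)=|v(x^*)|^2=Nk/2$.

Let $W'$ be the density of the law planted uniformly in $\Sigma'$ with strength $\beta$, so that $W\ge W'|\Sigma'|/|\Sigma|$. By symmetry, $\mathbb E\ln W'(g+\beta v(\sigma^*))$ is the relative entropy of that law with respect to $\mathbb P$. Projecting on $v(x^*)$ shows that it is at least $Nk\beta^2/4$.

The shift $\Delta=\delta v(x^*)$ multiplies $W'$ by $e^{\beta\delta Nk/2}$. Thus the lower limit in Lemma 2 is at least
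$$-S_k+k\beta^2/4+k\beta\delta/2 .$$
Taking $\delta=0$ and using Lemma 1 proves the first claim. For the second, apply Lemma 2 with $\alpha=k\delta^2/4$ and any $\delta$ that makes this expression exceed $f$. ∎

The case $k=1$ gives $A^+(\beta)\le A_{\rm one}$. The case $k=p-1$ gives the upper bound in (3).

## 5 The General Block

All other ways of raising the free energy must now be controlled. Every self-overlap $R(x,x)$ lies in the compact set $\mathcal Q$ of positive semidefinite matrices $Q$ for which $Q+\mathbf{11}^T/p$ is doubly stochastic.

For a positive semidefinite $\Lambda$ and $z\sim N(0,\Lambda)$, define
$$D_a(\Lambda)=\mathbb E\ln\frac1p\sum_{c=1}^pe^{z_c+\Lambda_{ac}-\Lambda_{cc}/2},\qquad U_Q(s)=\frac s4\|Q\|^2-\frac1p\sum_aD_a(spQ).$$
This is the replica symmetric potential of the planted model. With $\Lambda=spQ$ one has $p^{-1}\sum_aD_a=\frac s2\operatorname{tr}Q-\mathcal I(s)$. Here $\mathcal I(s)$ is the mutual information between a uniform colour $a$ and the vector $\Lambda^{1/2}e_a$ observed in standard Gaussian noise.

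The derivative of such an information with respect to the signal-to-noise ratio is half the minimum mean square error [13], which is non-increasing. Hence $U_Q$ is concave in $s$. It is also jointly continuous in $(Q,s)$.

The next lemma is the interpolation bound of [14], written for the present model.

**Lemma 4.** *For all $\gamma$ and $Q\in\mathcal Q$, $\varphi_N(\gamma)\ge-U_Q(\gamma^2)$. In particular $U_Q(\beta_c^2)\ge0$.*

*Proof.* Put $\Lambda=\gamma^2pQ$. Let $i(\lambda)$ be the information on $\sigma^*$ given by $\sqrt\lambda\,\gamma v(\sigma^*)$ and the $N$ vectors $\sqrt{1-\lambda}\,\Lambda^{1/2}\sigma_i^*$, all observed in independent standard noise. Then
$$i(0)\le N\mathcal I(\gamma^2),\qquad i(1)=N\big[\gamma^2(p-1)/4-\varphi_N(\gamma)\big].$$
If $R$ is the overlap of $\sigma^*$ with a posterior sample, the formula of [13] gives
$$i'(\lambda)=\frac{N\gamma^2}4\,\mathbb E\big[\|\Pi-Q\|^2-\|R-Q\|^2\big]\le\frac{N\gamma^2}4\big(p-1-2\operatorname{tr}Q+\|Q\|^2\big).$$
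Integration proves the inequality. The last claim follows from Lemma 1 and continuity. ∎

The partition function will be bounded by a TAP free energy. For a profile with $R(x,x)=Q$, set
$$F(x)=\beta H(x)-\sum_iK(x_i)-\frac{N\beta^2}4\big(2\operatorname{tr}Q-\|Q\|^2\big),\qquad K(x_i)=\sum_ax_{ia}\ln(px_{ia}).$$
Let $\mathcal X_n$ be the set of profiles with entries in $n^{-1}\mathbb Z$. The following proof uses the many-replica method of [15]. Ramsey's theorem is used for the same purpose, with Ising spins, by Pei [10].

**Lemma 5.** *For every $\beta$ there is $C=C(p,\beta)$ such that, for each $n\ge2$ and $\varepsilon>0$,*
$$\mathbb P\Big(\ln W>\max_{\mathcal X_n}F+\varepsilon N\Big)\le\exp N\big[-n\varepsilon+p\ln(n+1)+C+o(1)\big].$$

*Proof.* Constants in this proof may depend on $p$. Call $(\sigma^1,\dots,\sigma^n)$ *regular* if all the matrices $R(\sigma^j,\sigma^{j'})$, $j\ne j'$, lie within $1/n$ of each other.

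There is $n'$, independent of $N$, such that any $n'$ configurations contain a regular subsequence of length $n$. Indeed, given $\delta$ and $h\ge n$, Ramsey's theorem gives a subsequence of length $2h+1$ whose overlaps for $j<j'$ are within $\delta$ of one matrix $R_0$. Let $\sigma$ be its middle term, and let $x^-$ and $x^+$ be the averages of its first and last $h$ terms. Then
$$\tfrac pN|x^+-x^-|^2=\operatorname{tr}\big[R(x^+,x^+)+R(x^-,x^-)-2R(x^-,x^+)\big]=O(\delta+1/h).$$
Consequently
$$R_0-R_0^T=R(x^-,\sigma)-R(x^+,\sigma)+O(\delta)=O\big(\sqrt{\delta+1/h}\big).$$
Small $\delta$ and large $h$ give regularity.

Applied to independent Gibbs samples, this shows that regular $n$-tuples have Gibbs probability at least $1/\binom{n'}n$, for every $g$.

For a regular tuple with mean $x\in\mathcal X_n$, put $Q=R(x,x)$ and $V=\sum_jH(\sigma^j)-nH(x)$. Regularity gives
$$\frac pN\sum_i(\sigma^j_i-x_i)(\sigma_i^{j'}-x_i)^T=\delta_{jj'}(\Pi-Q)+O(1/n).$$
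Since $H$ is quadratic, the variance of $V$ is $N/2$ times the sum of the squared norms of these matrices. It therefore equals $\frac N2\big(n\|\Pi-Q\|^2+O(1)\big)$. By the definition of $F$,
$$W^ne^{-n\max F}\le\binom{n'}n|\Sigma|^{-n}\sum_{\rm regular}\exp\Big[\beta V-\frac{nN\beta^2}4\|\Pi-Q\|^2+n\sum_iK(x_i)\Big].$$
At most $p^{nN}e^{-n\sum_iK(x_i)}$ tuples have mean $x$. Moreover $|\mathcal X_n|\le(n+1)^{pN}$ and $|\Sigma|=p^Ne^{-o(N)}$. The right side thus has expectation at most $\exp N[p\ln(n+1)+C+o(1)]$, and Markov's inequality concludes. ∎

Let $F_Q$ be the maximum of $F$ over the $x\in\mathcal X_n$ with $R(x,x)=Q$, and $-\infty$ if there are none. Define the *cost* $\alpha_Q(f)$ as the largest $\alpha\le\infty$ such that
$$\mathbb E[e^{F_Q};F_Q\ge Nf]\le e^{-N\alpha}\quad\text{for all }N,n .$$
For every $\beta$ one has
$$A^-(\beta,f')\ge\inf_{Q\in\mathcal Q}\alpha_Q(f)\qquad(f'>f>0).\tag{5}$$
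To see this, take $\varepsilon<f'-f$. Since $\mathbb EW^2\le e^{N\beta^2(p-1)/2}$, the Cauchy–Schwarz inequality makes the contribution of the event in Lemma 5 smaller than any prescribed exponential, once $n$ is large. Outside that event,
$$W\,1\{W\ge e^{Nf'}\}\le e^{\varepsilon N}\sum_Qe^{F_Q}1\{F_Q\ge Nf\}.$$
For fixed $n$, only polynomially many $Q$ occur. Letting $\varepsilon\downarrow0$ gives (5).

The cost is estimated by comparison with independent sites. Put $\Lambda=\beta^2pQ$, and take independent $z_i\sim N(0,\Lambda)$ and $\zeta\sim N(0,1)$. On the profiles with self-overlap $Q$, consider
$$\beta H(x)+\beta\sqrt{N/2}\,\|Q\|\zeta\qquad\text{and}\qquad\sum_iz_i\cdot y_i=\sum_iz_i\cdot x_i .\tag{6}$$
The covariance of the first process exceeds that of the second by $\frac12N\beta^2\|R(x,x')-Q\|^2$, which vanishes for $x=x'$. By Slepian's inequality, after any deterministic function of $x$ is added to both, the first maximum is stochastically smaller than the second.

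The resulting one-site integral is handled by reverse hypercontractivity together with a dilation, a device used in information theory in [17].

**Lemma 6.** *For positive semidefinite $\Lambda$, $z\sim N(0,\Lambda)$ and $m\ge1$, put $\mu_a=\frac12\Lambda_{aa}+(1-\frac1m)D_a(m\Lambda)$. Then*
$$\mathbb E\Big(\frac1p\sum_ae^{z_a-\mu_a}\Big)^m\le1 .$$

*Proof.* The case $m=1$ is immediate. For $m>1$ put $r=1-1/m$, and write $z_a=w_a\cdot\xi$ with $\xi$ standard Gaussian. Let $\mathcal Th(\xi)=\mathbb E_{\xi'}h(\xi/\sqrt m+\sqrt r\,\xi')$. Borell's inequality [16] states that $(\mathbb Eh^r)^{1/r}\le\exp\mathbb E\ln\mathcal Th$ for positive $h$.

Let $X=p^{-1}\sum_ae^{z_a-\mu_a}$ and $h=X^m/\mathbb EX^m$. Let $G$ be the density of $\xi+\sqrt m\,w_a$, with $a$ uniform, relative to the law of $\xi$. Then $D_a(m\Lambda)=\mathbb E\ln G(\xi+\sqrt m\,w_a)$. Apply Borell's inequality to $h(\cdot+w_a)$, and then Jensen's inequality:
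$$\begin{aligned}\|X\|_m=\mathbb EXh^r&=\frac1p\sum_ae^{-rD_a(m\Lambda)}\,\mathbb Eh(\xi+w_a)^r\\&\le\frac1p\sum_a\exp\Big[r\,\mathbb E\ln\frac{\mathcal Th}G(\xi+\sqrt m\,w_a)\Big]\\&\le\Big[\frac1p\sum_a\mathbb E\,\frac{\mathcal Th}G(\xi+\sqrt m\,w_a)\Big]^r=(\mathbb E\,\mathcal Th)^r=1.\qquad∎\end{aligned}$$

**Proposition 7.** *For all $\beta,f>0$, $Q\in\mathcal Q$ and $s\ge\beta^2$,*
$$\alpha_Q(f)\ge\Big(\frac s{\beta^2}-1\Big)\big(f+U_Q(s)\big).\tag{7}$$

*Proof.* Take $m=s/\beta^2$, $\Lambda=\beta^2pQ$ and $\mu$ as in Lemma 6. Every profile satisfies $\sum_i\mu\cdot x_i=N\mu\cdot u$. At each site,
$$(z_i-\mu)\cdot x_i-K(x_i)\le\ln\frac1p\sum_ae^{z_{ia}-\mu_a}.$$
The comparison (6) and Lemma 6 therefore give
$$\frac1N\ln\mathbb Ee^{mF_Q}\le m\,\mu\cdot u-\frac{m^2\beta^2}4\|Q\|^2-\frac{m\beta^2}4\big(2\operatorname{tr}Q-\|Q\|^2\big)=-(m-1)U_Q(s).$$
It remains to use $e^{F_Q}1\{F_Q\ge Nf\}\le e^{mF_Q-(m-1)Nf}$. ∎

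A first consequence is that
$$U_Q(s)\ge0\ \text{ for all }Q\in\mathcal Q\quad\Longrightarrow\quad s\le\beta_c^2 .\tag{8}$$
Indeed, for $\beta^2<s$, (5) and (7) give $\mathbb P_\beta(W\ge e^{Nf})\to0$ for all $f>0$. By concentration $\varphi_N(\beta)\to0$, and Lemma 1 gives $\beta\le\beta_c$.

## 6 The Large-$p$ Estimates

Write
$$\beta^2=4BL,\qquad s=4ML,\qquad q_a=Q_{aa},\qquad\rho=\|Q\|,\qquad t=\operatorname{tr}Q\ge\rho .$$
Call a colour *frozen* if $q_a\ge0.9$, and let $k=k(Q)$ be the number of frozen colours.

**Lemma 8.** *The following hold for large $p$, uniformly in $Q\in\mathcal Q$.*

*(a) If $0<M\le M_0$, then, with $C=C(M_0)$,*
$$U_Q(s)/L\ge(1-C\ell^{-1/2})M\rho^2-\sum_a(2Mq_a-1)_+ .$$

*(b) Let $|M-1|\le0.005$. If $k=0$, then $U_Q(s)\ge L\rho^2/250$. If $k\ge1$, then*
$$U_Q(s)\ge\frac k4(\tau_k-s),\qquad\tau_k=\frac4p\Big(\ell+1-\frac kp-\varepsilon_p\Big),$$
*where $\varepsilon_p$ is an absolute constant times $p^{-1/20}$.*

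*Proof.* Put $\Lambda=4M\ell Q$ and $\kappa_a=\sum_cQ_{ac}^2\le1$. Then $pU_Q=\sum_aU_a$, where
$$U_a=M\ell\kappa_a-D_a,\qquad D_a=\mathbb E\ln\sum_cY_{ac},\qquad Y_{ac}=\tfrac1pe^{z_c+\Lambda_{ac}-\Lambda_{cc}/2}.$$
Let $\mathcal N_a=\{c:\Lambda_{ac}>\ell/2\}$, so that $|\mathcal N_a|\le64M^2\kappa_a$. Call row $a$ *light* if $\mathcal N_a$ is empty, and *heavy* otherwise.

Put $X_a=\sum_{c\notin\mathcal N_a}Y_{ac}$. The rows of $\Lambda$ sum to zero, and $e^x\le1+x+\sqrt p\,x^2/2$ for $x\le\ell/2$. Hence
$$\mathbb EX_a=\frac1p\sum_{c\notin\mathcal N_a}e^{\Lambda_{ac}}\le1+\frac{8M^2\ell^2\kappa_a}{\sqrt p}.\tag{9}$$

(a) For a light row, $D_a\le\mathbb EX_a-1$. For a heavy row, positivity of $\Lambda$ gives $\Lambda_{ac}-\Lambda_{cc}/2\le\Lambda_{aa}/2$, so that
$$D_a\le\ln(1+\mathbb EX_a)+\ln(1+|\mathcal N_a|)+\big(\tfrac12\Lambda_{aa}-\ell\big)_++\sum_{c\in\mathcal N_a}\mathbb E|z_c| .$$
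A heavy row has $64M^2\kappa_a\ge1$. In both cases, therefore,
$$D_a\le\ell(2Mq_a-1)_++C\sqrt\ell\,M\kappa_a .\tag{10}$$
Summing over $a$ proves (a).

(b) If $q_a<0.9$, then $Mq_a^2-(2Mq_a-1)\ge1-0.99M\ge0.005$. Hence $(2Mq_a-1)_+\le(M-0.005)\kappa_a$, and (10) gives $U_a\ge\ell\kappa_a/250$. This settles the case $k=0$. It also shows that $U_a\ge1$ for heavy rows that are not frozen.

If $a$ is frozen, then $\Lambda_{aa}\ge3.58\,\ell$. Also $Q_{ac}\le0.1$ for $c\ne a$, so $\mathcal N_a=\{a\}$. One computes $\mathbb EY_{aa}^{-1/5}=p^{1/5}e^{-0.08\Lambda_{aa}}\le p^{-0.08}$. By $\ln(1+x)\le6x^{1/6}$ and Hölder's inequality,
$$D_a-\big(\tfrac12\Lambda_{aa}-\ell\big)=\mathbb E\ln\Big(1+\frac{X_a}{Y_{aa}}\Big)\le6(\mathbb EX_a)^{1/6}\big(\mathbb EY_{aa}^{-1/5}\big)^{5/6}=O(p^{-1/20}).$$
Since $\kappa_a-2q_a\ge-1$, this gives $U_a\ge\ell(1-M)-O(p^{-1/20})$.

Finally let $a$ be light. For $X,Y\ge0$ one has $\ln(X+Y)\le X-1+\frac54Y^{4/5}$, as is seen by maximising over $X$. Take for $Y$ the sum of the $Y_{ac}$ over frozen $c$, and for $X$ the remaining sum. Then
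$$D_a\le\mathbb EX_a-1-\sum_{c\ \rm frozen}\Big(\frac{e^{\Lambda_{ac}}}p-\frac54\,\mathbb EY_{ac}^{4/5}\Big).$$
Here $\mathbb EY_{ac}^{4/5}=p^{-4/5}e^{0.8\Lambda_{ac}-0.08\Lambda_{cc}}\le p^{-1.08}e^{0.8\Lambda_{ac}}$, and $\Lambda_{ac}\ge-4M\ell/p$. Together with (9), this gives $U_a\ge(1-O(p^{-1/20}))\,k/p$.

Adding the $k$ frozen rows and the $p-k$ others proves (b). ∎

At $s=\tau_p$, part (b) gives $U_Q(s)\ge0$ for all $Q$. By (8), $\tau_p\le\beta_c^2$, which completes the proof of (3).

The bound (7) is not sufficient for very small $Q$, which needs a separate estimate. Gaussian concentration gives
$$\alpha_Q(f)\ge(m-1)f+m\kappa-\tfrac14m^2\beta^2\rho^2\qquad(m\ge1)\tag{11}$$
whenever $\mathbb EF_Q\le-N\kappa$ for all $N$ and $n$.

**Lemma 9.** *For each $\varepsilon\in(0,\frac14]$ there is $\rho_0>0$ such that, for large $p$, $\beta<\beta_c$, $f>0$ and $0<\rho\le\rho_0$,*
$$\alpha_Q(f)\ge\frac{(1-2\varepsilon)^2L}{4B}+\Big(\frac{1-2\varepsilon}{2B\rho}-1\Big)f ,$$
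*and the last bracket is non-negative. For $Q=0$ the cost is infinite.*

*Proof.* If $Q=0$ then $F=0<Nf$. Otherwise it suffices to show
$$\mathbb EF_Q\le-(1-2\varepsilon)NLt .\tag{12}$$
One then uses $t\ge\rho$ and takes $m=(1-2\varepsilon)/(2B\rho)$ in (11). Since $B\le5/4$ by (3), $m\ge1$ for small $\rho_0$.

Use (6), with $\Lambda=\beta^2pQ$. Put
$$\chi(\omega)=\omega\ln\omega-\omega+1,\qquad\delta=\frac3{\sqrt p},\qquad h_a=z_a-\frac{\Lambda_{aa}}{2(1-\delta)} .$$
One has $K(x_i)=p^{-1}\sum_a\chi(px_{ia})$. On the profiles considered, $\sum_i|y_i|^2=Nt/p$ and $\sum_{i,a}\Lambda_{aa}x_{ia}=N\beta^2t$. Adding multiples of these two constraints and maximising each entry freely gives
$$\frac{\mathbb EF_Q}N\le\frac1p\sum_a\mathbb E\,\Gamma(h_a)+\frac{\delta\beta^2t}{2(1-\delta)}+\frac{\beta^2\rho^2}4-(1-\varepsilon)Lt,\tag{13}$$
where
$$\Gamma(h)=\max_{0\le\omega\le p}\big[h\omega-\chi(\omega)+(1-\varepsilon)L(\omega-1)^2\big].$$

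The ratio $\chi(\omega)/(\omega-1)^2$ is decreasing. For large $p$ this gives $L(\omega-1)^2\le\delta\chi(\omega)$ on $[0,\sqrt p]$. On $[\sqrt p,p]$ it gives $(1-\varepsilon)L(\omega-1)^2\le(1-\varepsilon/2)\chi(\omega)$, and there $\chi(\omega)\ge\omega\ell/3$.

The bracket defining $\Gamma$ is thus at most $(1-\delta)(e^{h/(1-\delta)}-1)$ on the first interval, and at most $\omega(h-\varepsilon\ell/6)$ on the second. The first bound exceeds $-1$, so for large $p$
$$\Gamma(h)\le(1-\delta)\big(e^{h/(1-\delta)}-1\big)+p\,h\,1\{h>\varepsilon\ell/7\}.$$
At $h=h_a$ the first term has mean zero. Since $h_a\le z_a$ and $\Lambda_{aa}\le5\ell q_a$, the second has mean at most
$$p\sqrt{5\ell}\;p^{-\varepsilon^2/(490q_a)}.$$
This is at most $q_a$ when $q_a\le\rho_0$ and $\rho_0$ is small in terms of $\varepsilon$.

The first two terms of (13) are therefore $o(Lt)$. The third is at most $\frac54\rho_0Lt$. Taking also $\rho_0\le\varepsilon/2$ proves (12). ∎

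## 7 The Leading Correction

By (3) and compactness, it is enough to treat sequences $p\to\infty$, $\beta=\beta(p)<\beta_c$, along which $B\to b\in[0,1]$.

**Away from the transition ($b<1$).** Here $A_{\rm one}\sim L(1-b)^2/(4B)$ and $A_{\rm sym}\sim pA_{\rm one}$. Since $S_k\sim kL$ for fixed $k$, Proposition 3 gives the upper bounds on $A^+$ in both theorems.

For the lower bounds, fix $\phi\ge0$ and $\rho_0>0$, and first let $\rho\ge\rho_0$. Take $M_0=2+(\phi+1)/\rho_0$ in Lemma 8(a), and put $\theta=1-C\ell^{-1/2}$. Define
$$r=\min_{j=1,2,\dots}\frac{\phi+j(1-B/\theta)}{2\sqrt j},\qquad M=B+\frac r\rho .$$
For large $p$ one has $r>0$ and $M\le M_0$. Moreover $\phi+j\ge2r\sqrt j+Bj/\theta$ for every integer $j\ge0$.

Let $j$ be the number of colours with $2Mq_a>1$. Lemma 8(a) and the Cauchy–Schwarz inequality give
$$\phi+\frac{U_Q(s)}L\ \ge\ \phi+j-2M\rho\sqrt j+\theta M\rho^2\ \ge\ \theta r\rho+\frac B\theta\big(\theta\rho-\sqrt j\big)^2 .$$
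Since $s/\beta^2-1=r/(B\rho)$, (7) yields, for every positive $f\ge\phi L$,
$$\alpha_Q(f)\ge\frac{\theta r^2L}B=(1-o(1))\frac LB\min_{j\ge1}\frac{(\phi+j(1-b))^2}{4j}.\tag{14}$$

For Theorem 1, take $\phi=0$ and $\rho_0$ from Lemma 9. That lemma and (14) show that every $Q$ costs at least $((1-2\varepsilon)^2-o(1))A_{\rm one}$, uniformly in $f>0$. Apply (5) and let $\varepsilon\downarrow0$.

For Theorem 2, take $\varepsilon=1/4$ and $f=\phi'L$ with $0<\phi'<\phi$. Decrease $\rho_0$ until the second term in Lemma 9 exceeds the right side of (14) at $\phi'$. Then (14) holds for every $Q$. Apply (5) and let $\phi'\uparrow\phi$. This proves Theorem 2.

**Near the transition ($b=1$): lower bound.** Now $A_{\rm one}=o(L)$. Matrices with $k=0$ cost at least a constant times $L$. This follows from Lemma 9 with $\varepsilon=1/4$ if $\rho\le\rho_0$, and otherwise from (7) and Lemma 8(b) with $M=1.005$. For the remaining matrices fix a small $\eta>0$.

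Suppose $1\le k\le(1-\eta)p$. Write $\beta^2=4(\ell-d)/p$, so that $d\ge-o(1)$ by (3), and $\tau_k>\beta^2$. Taking $s=(\beta^2+\tau_k)/2$ in (7) and Lemma 8(b) gives
$$\alpha_Q(f)\ge\frac{k(\tau_k-\beta^2)^2}{16\beta^2}=\frac{\big[\sqrt k\,(d+1-k/p-\varepsilon_p)\big]^2}{p^2\beta^2}.$$
The square bracket is concave in $\sqrt k$. It equals $(1-o(1))(d+1)$ at $k=1$ and exceeds $d+1$ at $k=(1-\eta)p$. Since $A_{\rm one}\sim(d+1)^2/(p\beta)^2$, the cost is at least $(1-o(1))A_{\rm one}$.

Suppose $k>(1-\eta)p$, and put $s_0=0.995\cdot4L$. By Lemma 8(b) and (3), for large $p$,
$$U_Q(s_0)\ge(1-2\eta)\frac{p-1}4(\beta_c^2-s_0).\tag{15}$$
Lemma 4 gives $U_Q(\beta_c^2)\ge0$. By concavity, (15) remains true with $s_0$ replaced by any $s\in[s_0,\beta_c^2]$. Taking $s=(\beta^2+\beta_c^2)/2$ in (7) gives $\alpha_Q(f)\ge(1-2\eta)A_{\rm sym}$.

These bounds are uniform in $f>0$, and $\eta$ is arbitrary. By (5), $A^-(\beta)\ge(1-o(1))\min\{A_{\rm sym},A_{\rm one}\}$.

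**Near the transition: upper bound.** In view of Proposition 3, it remains to show that $A^+(\beta)\le(1+o(1))A_{\rm sym}$.

By (8), for each $s$ slightly above $\beta_c^2$ there is a $Q$ with $U_Q(s)<0$. By Lemma 8(b) it has a frozen colour. Letting $s\downarrow\beta_c^2$, compactness gives a matrix $Q_c$ with a frozen colour and $U_{Q_c}(\beta_c^2)\le0$.

Lemma 8(b) then forces $\tau_{k(Q_c)}\le\beta_c^2$, so $k(Q_c)=(1-o(1))p$ by (3). Hence (15) applies to $Q_c$, say with $\eta=1/4$. Concavity and Lemma 4 give
$$\varphi_N(\gamma)\ge-U_{Q_c}(\gamma^2)\ge\frac{p-1}8(\gamma^2-\beta_c^2)\qquad(\gamma\ge\beta_c).$$

For any fixed $\eta>0$, take
$$\gamma=\beta_c+\eta(\beta_c-\beta),\qquad\Delta=(\gamma-\beta)v(\sigma^*),\qquad\alpha=\frac{p-1}4(\gamma-\beta)^2 .$$
By convexity, the relative entropy $\mathbb E_\gamma\ln(W_\gamma/W_\beta)$ is at most $|\Delta|^2/2=\alpha N$. Therefore
$$\frac1N\mathbb E_\gamma\ln W_\beta\ge\varphi_N(\gamma)-\alpha\ge\frac{p-1}4(\beta_c-\beta)\big[\eta\beta_c-(1+\eta)^2(\beta_c-\beta)\big].$$
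This is positive for large $p$, since $\beta/\beta_c\to1$. Lemma 2, applied with small $f$, gives $A^+(\beta)\le\alpha\le(1+\eta)^2A_{\rm sym}$. This completes the proof of Theorem 1. ∎

**Fixed $p$.** Symmetric blocks are subdominant at sufficiently high temperature for every $p\ge5$, which is the whole range considered in [1].

Put $c_p=\chi(p)/(p-1)^2$. The monotonicity used in Lemma 9 gives $\sum_iK(x_i)\ge Nc_pt$. The comparison (6) and the Cauchy–Schwarz inequality then give $\mathbb EF_Q\le-N(c_p-\beta)t$. Since $t\ge\rho^2$, the optimal $m$ in (11) exceeds one for small $\beta$, and
$$\alpha_Q(f)\ge\frac{(c_p-\beta)^2}{\beta^2}\,\frac{t^2}{\rho^2}\qquad(Q\neq0).$$
A symmetric matrix $Q=q\Pi$ has $t^2/\rho^2=p-1$, whereas $A^+(\beta)\le S_1^2/\beta^2$. It is thus enough that $\sqrt{p-1}\,c_p>S_1$. For $5\le p\le8$ the left side exceeds $0.505$ and the right side is below $0.501$. For $p\ge9$ the inequality follows from $(\ell-1)/\sqrt p>(\ell+1)/p$.

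## 8 Conclusion

For the Potts glass with equally populated colours, the non perturbative exponent has been found to leading order in large $p$ throughout the high temperature phase. The colour-symmetric block of [1] gives it correctly up to the temperature (4), and that range cannot be enlarged. At fixed $T/T_c>1$ the exponent is of order $(\ln p)/p$ instead of $\ln p$.

Thus the corrections become less suppressed as $p$ grows, although the thermodynamics approaches that of a R.E.M. On the scale of Theorem 2, each frozen colour contributes as a separate R.E.M. with $p^{N/p}$ levels. The prefactor of the correction and the exact exponent at fixed $p$ have not been determined here.
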